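\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf From time-controllability on convex domains to asymptotic cylinders: a test for linear constant-coefficient PDE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
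Motivated by algebraic tests for the time-controllability of discrete 2D systems, we investigate the patching in time of smooth solutions of linear constant-coefficient partial differential equations, without boundary or growth conditions. For an arbitrary system in any space dimension, we prove that three properties are equivalent: time-controllability on every convex spatial domain; time-controllability in arbitrarily small time on one bounded domain; and the condition that every associated variety is asymptotically a cylinder along the time-frequency axis. When they fail, patching is impossible in any finite time on some half-space, and the time needed on a ball grows at least linearly with its radius. For algebraic coefficients, the condition is decided by an algorithm. For nonsingular square systems, it is an explicit estimate on the determinant. On the whole space alone, we prove that the condition is sufficient and do not claim that it is necessary.
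\end{abstract}

\section{INTRODUCTION}

This paper concerns multidimensional systems whose trajectories are the smooth solutions of linear partial differential equations (PDEs) with constant coefficients. Such trajectories can be patched on arbitrary separated regions exactly when the module of the system is torsion-free \cite{PS}. This excludes the heat, Schr\"odinger and Stokes equations, and every other non-trivial autonomous system. When one variable is time, it is more natural to ask only that the past of any trajectory can be joined to the future of any other. This property, \emph{time-controllability}, was studied by Sasane, Thomas and Willems \cite{STW}. On a spatial domain with no imposed boundary condition, it is the behavioural form of controllability through the whole boundary.

For difference equations, algebraic tests are available. Bisiacco and Valcher \cite{BV} characterised time-controllability and zero-time-controllability on $\N\times\mathbb{Z}$ and related them to deadbeat control; higher dimensions are studied in \cite{OS}. Bharti and Pal \cite{BP} used restriction to strips to test scalar autonomous systems on $\N^2$. Such a system is time-controllable exactly when it is defined by an equation free of the time shift.

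For PDEs this description fails, as the heat equation shows, and finding a test on the whole space was posed as an open problem in \cite{Sasane}. Jones \cite{Jones} and Littman \cite{Littman} cut off solutions of parabolic equations in time by means of Gevrey functions. The same device appears in \cite{SC} and in the flatness approach \cite{MRR}. Exact controllability for a class of anisotropic equations in one space variable is proved in \cite{LRR}. These results give sufficient conditions for particular classes of equations.

We show that a necessary and sufficient test exists, for all systems and in all dimensions, once time-controllability is required on every convex spatial domain. The test asks that the discrete criterion hold at infinity: whenever a variety associated with the system is recentred at real frequencies and viewed at larger and larger scales, its limits must be defined by equations free of the time frequency. We also obtain a dichotomy. Either trajectories can be patched in arbitrarily small time on every convex domain, or there is a half-space on which some trajectory can never be brought to rest. For the whole space by itself, which is the setting of \cite{Sasane}, we prove only sufficiency.

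The reduction of a solvability question to a Phragm\'en--Lindel\"of estimate on an algebraic variety follows H\"ormander \cite{Hor73}. Rescaled limits of symbols and varieties are used for other problems in \cite[Chapters 10, 11]{Hor} and \cite{BMT}. Our contribution is the criterion, together with the two estimates that prove it.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:main} states the main theorem. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}. Section~\ref{sec:app} contains the algorithm, examples and the discrete counterpart.

\paragraph{Notation}
Let $n\geqslant1$. We write $z=(t,x)\in\R\times\R^n$, $\zeta=(\tau,\xi)\in\C\times\C^n$, $e_t=(1,0,\ldots,0)$ and $D=-i(\partial_t,\partial_x)$. The ring $\C[\tau,\xi]$ is denoted by $\A$, and the open ball of radius $\rho$ about $0\in\R^n$ by $B_\rho$. For a compact set $K$ and a test function $\varphi$, we put
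$$
h_K(\zeta)=\max_{z\in K}(-z\cdot\im\zeta),\quad \widehat\varphi(\zeta)=\int\varphi(z)e^{iz\cdot\zeta}dz,
$$
and $\langle\varphi,w\rangle=\int\varphi w\,dz$. The same notation is used in $t$ and in $x$ separately.

\section{Preliminaries}\label{sec:prelim}

Let $R\in\A^{\bullet\times q}$ have any number of rows. The behaviour $\B=\ker R(D)$ assigns to each open $G\subseteq\R^{1+n}$ the Fr\'echet space
$$
\B(G)=\{w\in C^\infty(G,\C^q)\mid R(D)w=0\}.
$$
With the quotient module $\M=\A^{1\times q}/\mathrm{rowspan}_\A R$, we have $\B(G)\simeq\mathrm{Hom}_\A(\M,C^\infty(G))$, so we also write $\B_\M$. Module homomorphisms induce differential operators between behaviours. The zero sets $V(\p)\subseteq\C^{1+n}$ of the associated primes $\p$ of $\M$, embedded ones included, are the \emph{associated varieties} of $\B$.

We use the Ehrenpreis--Palamodov fundamental principle in the following form \cite{Ehr,Pal,Hansen}.

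\begin{proposition}\label{prop:FP}
Let $G$ be open and convex.
\begin{itemize}
\item[(i)] $C^\infty(G)$ is an injective $\A$-module. Thus $\B_\M(G)\to\B_{\M'}(G)$ is onto for every submodule $\M'\subseteq\M$.
\item[(ii)] For a prime ideal $\p$ and $V=V(\p)$, the space $\B_{\A/\p}(G)$ consists of the functions $\int_Ve^{iz\cdot\zeta}d\mu(\zeta)$, where $\mu$ is a Radon measure with $\int_V(1+|\zeta|)^je^{h_K}d|\mu|<\infty$ for all $j\in\N$ and all compact $K\subset G$.
\end{itemize}
\end{proposition}

Closed sets $V_j$ \emph{converge} to $W$ if every point of $W$ is the limit of a sequence $\zeta_j\in V_j$, and $W$ contains all cluster points of all sequences $\zeta_j\in V_j$. Compactness of the set of projective cycles of given dimension and degree gives the next statement \cite[Chapter 3]{Chirka}.

\begin{proposition}\label{prop:limit}
Let $V_j$ be images of an irreducible algebraic set $V$ under invertible affine maps. Then a subsequence converges to an algebraic set, possibly empty, of dimension at most $\dim V$.
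\end{proposition}

Two further standard facts are needed. A real semialgebraic function of $r$ is either zero for large $r$ or asymptotic to a non-zero multiple of a power of $r$ \cite[Appendix A.2]{Hor}. If the restriction of a plurisubharmonic (psh) function to an analytic set has a local maximum, then that restriction is constant near the maximum point \cite[Chapter IX]{GR}.

\begin{definition}
Let $\Omega\subseteq\R^n$ be open.
\begin{itemize}
\item[(i)] $\B$ is \emph{time-controllable on $\Omega$} if for all $w,\overline w\in\B(\R\times\Omega)$ there are $T>0$ and $w^*\in\B(\R\times\Omega)$ with
\begin{align*}
w^*(t,\cdot)&=w(t,\cdot)&&\text{for }t\leqslant0,\\
w^*(t,\cdot)&=\overline w(t-T,\cdot)&&\text{for }t\geqslant T.
\end{align*}
It is \emph{zero-time-controllable on $\Omega$} if this holds for $\overline w=0$. We add \emph{in time $T$} if the given $T$ serves for all trajectories.
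\item[(ii)] Let $a<b$ lie in an open interval $I$. An \emph{$(a,b)$-cut-off} of $w\in\B(I\times\Omega)$ is an element of $\B(I\times\Omega)$ that equals $w$ for $t\leqslant a$ and vanishes for $t\geqslant b$. We say that $\B$ has the \emph{cut-off property} if one exists for all $I$, $a$, $b$, all convex $\Omega$ and all $w$.
\end{itemize}
\end{definition}

The cut-off property gives time-controllability in every time $T>0$ on every convex $\Omega$. Indeed, put $u(t,x)=\overline w(t-T,x)$ and add to $u$ a $(0,T)$-cut-off of $w-u$.

\section{Asymptotic cylinders and the main theorem}\label{sec:main}

A \emph{cylinder} is a set $\C\times Z$ with $Z\subseteq\C^n$. We measure how far a variety is from being one as follows.

\begin{definition}\label{def:AC}
For an irreducible algebraic set $V\subseteq\C^{1+n}$, let $\Delta_V(r)$ be the supremum of $\mathrm{dist}(\zeta+se_t,V)$ over all $\zeta\in V$ and $s\in\C$ with $|\im\zeta|\leqslant r$ and $|s|\leqslant r$. We call $V$ an \emph{asymptotic cylinder} if $\Delta_V(r)=o(r)$ as $r\to\infty$.
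\end{definition}

Note that $\re\zeta$ is unrestricted, and that $\Delta_V(r)\leqslant r$ always.

\begin{theorem}\label{thm:main}
For every $R\in\A^{\bullet\times q}$, the following statements about $\B=\ker R(D)$ are equivalent.
\begin{itemize}
\item[(i)] $\B$ is time-controllable on every open convex set.
\item[(ii)] $\B$ is zero-time-controllable on every open half-space.
\item[(iii)] On some non-empty bounded open set, $\B$ is zero-time-controllable in every time $T>0$.
\item[(iv)] $\B$ has the cut-off property.
\item[(v)] Every associated variety of $\B$ is an asymptotic cylinder.
\end{itemize}
If they fail, there is $\eps_0>0$ such that, for every $\rho>0$, $\B$ is not zero-time-controllable on $B_\rho$ in time $\eps_0\rho$.
\end{theorem}

The proof is completed in Section~\ref{sec:nec}. We first reformulate (v), and then reduce (iv) to prime ideals.

\begin{lemma}\label{lem:AC}
For irreducible $V$, the following are equivalent.
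\begin{itemize}
\item[(a)] $V$ is an asymptotic cylinder.
\item[(b)] $\Delta_V(r)=O(r^{\theta_0})$ for some $\theta_0\in[0,1)$.
\item[(c)] Every limit of sets $(V-c_j)/r_j$, with $c_j\in\R^{1+n}$ and $r_j\to\infty$, is a cylinder.
\end{itemize}
If they fail, then (c) fails for a sequence with $|c_j|\leqslant r_j^N$, where $N$ is fixed.
\end{lemma}
\begin{proof}
The function $\Delta_V$ is semialgebraic, so (a) and (b) are equivalent. Assume (a), let $W$ be a limit as in (c), and let $\zeta'=\lim(\zeta_j-c_j)/r_j\in W$ with $\zeta_j\in V$. Then $|\im\zeta_j|=O(r_j)$. For each $s\in\C$, the point $\zeta_j+r_jse_t$ is therefore within $o(r_j)$ of $V$. Hence $\zeta'+se_t\in W$, which proves (c).

If (a) fails, there is $\kappa>0$ with $\Delta_V(r)>\kappa r$ for all large $r$. Consider the pairs $(\zeta,s)$ in Definition~\ref{def:AC} for which the distance exceeds $\kappa r$. The infimum of $|\zeta|$ over them is semialgebraic in $r$, so it is less than $r^N$ for some $N$ and all large $r$. Choose such pairs $(\zeta_j,s_j)$ with $r_j\to\infty$ and $|\zeta_j|\leqslant r_j^N$, and put $c_j=\re\zeta_j$. Along a subsequence, $(V-c_j)/r_j\to W$, $(\zeta_j-c_j)/r_j\to\zeta'\in W$ and $s_j/r_j\to s$. Then $\mathrm{dist}(\zeta'+se_t,W)\geqslant\kappa$, so $W$ is not a cylinder.
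\end{proof}

The next lemma is a standard use of primary decomposition.

\begin{lemma}\label{lem:class}
Let $\mathcal C$ be a non-empty class of finitely generated modules over a polynomial ring $\A$, closed under isomorphisms, submodules and extensions. Then $\M\in\mathcal C$ if and only if $\A/\p\in\mathcal C$ for every associated prime $\p$ of $\M$.
\end{lemma}
\begin{proof}
Each such $\A/\p$ embeds in $\M$. Conversely, $\M$ embeds in a finite direct sum of $\p$-coprimary modules with $\p$ associated to $\M$, so we may assume that $\M$ is $\p$-coprimary. The submodules $\{m\mid\p^im=0\}$ then form a finite filtration of $\M$. Since elements outside $\p$ act injectively on $\M$, the successive quotients are torsion-free $\A/\p$-modules. Hence they embed in finite powers of $\A/\p$.
\end{proof}

\begin{lemma}\label{lem:closed}
The modules whose behaviours have the cut-off property form a class closed under submodules and extensions.
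\end{lemma}
\begin{proof}
Let $\M'\subseteq\M$ and $\M''=\M/\M'$. On every open convex set, $\B_\M\to\B_{\M'}$ is a surjective differential operator with kernel $\B_{\M''}$. It maps cut-offs to cut-offs, so the property passes from $\M$ to $\M'$.

Suppose now that $\M'$ and $\M''$ have it. Let $w\in\B_\M(I\times\Omega)$ and $a<a_1<a_2<b_2<b_1<b$. Take an $(a_2,b_2)$-cut-off of the image of $w$ in $\B_{\M'}$, and lift it to $v\in\B_\M(I\times\Omega)$. On $\{t<a_2\}$, the function $w-v$ belongs to $\B_{\M''}$; let $u_1$ be an $(a,a_1)$-cut-off of it. On $\{t>b_2\}$, the function $v$ belongs to $\B_{\M''}$; let $u_2$ be $v$ minus a $(b_1,b)$-cut-off of $v$. Extend $u_1$ and $u_2$ by zero to $I\times\Omega$. Then $v+u_1-u_2$ is an $(a,b)$-cut-off of $w$.
\end{proof}

\section{Constructing cut-offs using a maximum principle}\label{sec:suff}

Throughout this section, $\p$ is prime and $V=V(\p)$ is an asymptotic cylinder. With $\theta_0$ from Lemma~\ref{lem:AC}, fix $\theta_0<\theta<\gamma<1$. We first find, through each point of $V$, an analytic set on which $\tau$ ranges over a large disc while $\xi$ moves much less.

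\begin{lemma}\label{lem:curve}
There is $L_0$ with the following property. For $L\geqslant L_0$ and $\zeta_0=(\tau_0,\xi_0)\in V$ with $|\im\zeta_0|\leqslant L$, there is a compact set $\Gamma\subseteq V$ containing $\zeta_0$ such that:
\begin{itemize}
\item[(i)] on $\Gamma$,
\begin{equation}\label{eq:box}
|\tau-\re\tau_0|\leqslant L,\qquad|\xi-\xi_0|\leqslant L^\theta;
\end{equation}
\item[(ii)] if $U$ is upper semicontinuous on $\C^{1+n}$ and psh near every point where $U|_\Gamma$ is maximal, then this maximum is attained at a point with $|\tau-\re\tau_0|=L$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that no such set exists for sequences $L_j\to\infty$ and $\zeta^j=(\tau^j,\xi^j)$. Let $m=\dim V$, and let $V_j$ be the image of $V$ under
$$
(\tau,\xi)\mapsto\big((\tau-\re\tau^j)/L_j,\ (\xi-\xi^j)/L_j^\theta\big).
$$
By Proposition~\ref{prop:limit}, we may assume that $V_j\to W$. The images of the $\zeta^j$ are bounded, so $W\neq\varnothing$. A convergent sequence of points of $V_j$ comes from points of $V$ with imaginary parts $O(L_j)$. Their translates by $L_jse_t$ are within $O(L_j^{\theta_0})$ of $V$, and this distance becomes $o(1)$ after rescaling. Thus $W=\C\times Z$, where $Z$ is algebraic and $\dim Z\leqslant m-1$.

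Choose $m-1$ linear forms on $\C^n$ whose common kernel $\Pi$ meets $Z$ in a finite set. Choose $\kappa\in(0,1)$ such that no point of $Z\cap\Pi$ has norm $\kappa$. Put
$$
Y_j=V_j\cap(\C\times\Pi),\quad\Gamma_j=Y_j\cap\{|\tau|\leqslant1,\ |\xi|\leqslant\kappa\}.
$$
The set $\Gamma_j$ contains the image of $\zeta^j$, and for large $j$ it has no point with $|\xi|=\kappa$. Every irreducible component of $Y_j$ has positive dimension, because $Y_j$ is cut out of $V_j$ by $m-1$ equations.

Let $U$ be as in (ii), in the new coordinates, and suppose that all its maximum points on $\Gamma_j$ satisfy $|\tau|<1$. They form a compact set, which is open in $Y_j$ by the maximum principle. This set then contains an irreducible component of $Y_j$, which is impossible since such a component is unbounded. Hence, for large $j$, the preimage of $\Gamma_j$ satisfies (i) and (ii), a contradiction.
\end{proof}

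We next introduce weights. Let $G=I\times\Omega$ with $\Omega$ convex. After a translation, $0\in\Omega$ and $(a,b)=(-T,T)$. Exhaust $G$ by increasing compact convex sets $I_j\times K_j$, $j\geqslant1$, containing the origin. For $d_1=0$ and $d_j\geqslant0$, define
\begin{align*}
p_j(\zeta)&=h_{I_j}(\tau)+h_{K_j}(\xi)+j\log(1+|\zeta|),\\
\Theta(\tau)&=\sup\nolimits_j\big(h_{I_j}(\tau)-d_j\big),\\
\Psi(\zeta)&=\sup\nolimits_j\big(h_{K_j}(\xi)-d_j\big)\\
&\quad+\sup\nolimits_j\big(j\log(1+|\zeta|)-d_j\big).
\end{align*}
All three suprema are non-negative. Since $h_{I_j}$, $h_{K_j}$ and $j\log(1+|\zeta|)$ increase with $j$,
\begin{equation}\label{eq:weights}
\sup\nolimits_j(p_j-3d_j)\leqslant\Theta+\Psi\leqslant\sup\nolimits_j(p_j-d_j).
\end{equation}

\begin{lemma}\label{lem:weight}
If the $d_j$ grow fast enough, then $\Theta$ and $\Psi$ are continuous, and for all large $L$ the conditions $|\im\zeta_0|\leqslant L$ and \eqref{eq:box} imply $|\Psi(\zeta)-\Psi(\zeta_0)|\leqslant L^\gamma$.
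\end{lemma}
\begin{proof}
For fast growth, each supremum is locally a finite maximum, which gives continuity. Put $\varrho_j=\max_{K_j}|x|$ and $\omega=(\gamma-\theta)/2$. For $j\geqslant2$, require also that $d_j\geqslant2\varrho_j^{1+1/\omega}$ and $d_j\geqslant\theta^{-1}j\log j$.

On $\{|\im\xi|\leqslant2L\}$, a term $h_{K_j}-d_j$ with $j\geqslant2$ can be positive only if $\varrho_j<L^\omega$. The first supremum in $\Psi$ is therefore Lipschitz there with constant $\max(\varrho_1,L^\omega)$, and it changes by $O(L^{\omega+\theta})$.

In the second supremum, the $j$th term is positive only if $j<(1+|\zeta|)^\theta$. As a function of $s=|\zeta|$, this supremum thus has derivative between $0$ and $(1+s)^{\theta-1}$ almost everywhere. Since $|\zeta-\zeta_0|\leqslant3L$, it changes by at most $(3L)^\theta/\theta$. Both changes are $o(L^\gamma)$.
\end{proof}

The central estimate bounds the transform of a test function supported in the past by its sum with one supported in the future. Put $k=24^{1/(1-\gamma)}$ and $\Lambda=4k^\gamma$. These constants do not depend on the $d_j$.

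\begin{lemma}\label{lem:key}
Let $\Theta$ and $\Psi$ be as in Lemma~\ref{lem:weight}. There is $C$ such that, for all $\varphi_\pm\in C_c^\infty(G\cap\{\pm t>T\})$ with $|\widehat\varphi_++\widehat\varphi_-|\leqslant e^{\Theta+\Psi}$ on $V$,
$$
|\widehat\varphi_-|\leqslant Ce^{\Theta+\Psi+\Lambda|\im\zeta|^\gamma}\quad\text{on }V.
$$
\end{lemma}
\begin{proof}
Write $y=\im\tau$ and $\delta=T/2$. The weight $\Theta$ is bounded for $|y|\leqslant1/\delta$. After dividing $\varphi_\pm$ by a fixed constant, we may therefore assume that $|\widehat\varphi_++\widehat\varphi_-|\leqslant e^\Psi$ on $V\cap\{|y|\leqslant1/\delta\}$.

\textbf{(Gluing the two transforms)} Put $v_\pm=\log|\widehat\varphi_\pm|\pm\delta y$, and define the upper semicontinuous functions
$$
v=\begin{cases}v_+,&y>1/\delta,\\ \max(v_+,v_-),&|y|\leqslant1/\delta,\\ v_-,&y<-1/\delta,\end{cases}
$$
and $u=v+\delta|y|-\Psi$. By the support conditions, $|\widehat\varphi_\pm|\leqslant C'e^{h_{K_j}(\xi)-T|y|}$ for $\pm y\geqslant-1/\delta$, where $C'$ and $j$ depend on $\varphi_\pm$. Hence $u$ is bounded above.

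We claim that $v$ is psh near every point of $V$ where $u>3$. Only $|y|=1/\delta$ needs attention. At such a point,
$$
\max(|\widehat\varphi_+|,|\widehat\varphi_-|)>e^{\Psi+1}>2|\widehat\varphi_++\widehat\varphi_-|,
$$
so $|\widehat\varphi_+/\widehat\varphi_-|$ lies between $1/2$ and $2$. If $y=1/\delta$, then $v_+-v_-\geqslant2-\log2>0$, and $v=v_+$ in a neighbourhood. If $y=-1/\delta$, then likewise $v=v_-$ in a neighbourhood. This proves the claim.

\textbf{(A uniform bound for $u$)} Fix $L_1\geqslant1$ such that $6\Lambda L_1^{\gamma-1}\leqslant\delta$ and Lemmas~\ref{lem:curve} and \ref{lem:weight} apply for $L\geqslant L_1$. Put $\ell(\zeta)=L_1+|\im\zeta|$ and
$$
S=\sup\nolimits_V(u-\Lambda\ell^\gamma)<\infty,\qquad S^*=\max(S,3).
$$
Given $\zeta_0\in V$, take $L=k\ell(\zeta_0)$ and $\Gamma$ from Lemma~\ref{lem:curve}. On $\Gamma$ we have $\ell\leqslant3L$, and hence
\begin{equation}\label{eq:u}
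u\leqslant S^*+3\Lambda L^\gamma.
\end{equation}
Define
\begin{align*}
\chi(\tau)&=L^{-2}\big(\re[(\tau-\re\tau_0)^2]+2L|y|\big),\\
U&=v+\delta|y|-\Psi(\zeta_0)-3\Lambda L^\gamma\chi.
\end{align*}
Then $\chi\geqslant L^{-2}|\tau-\re\tau_0|^2$ on $\Gamma$, and $\chi(\tau_0)\leqslant2/k$. The function $U-v$ is the sum of $(\delta-6\Lambda L^{\gamma-1})|y|$ and a pluriharmonic function, so it is psh. By Lemma~\ref{lem:weight},
\begin{equation}\label{eq:U}
U\leqslant u+L^\gamma-3\Lambda L^\gamma\chi\quad\text{on }\Gamma.
\end{equation}

Suppose that $\max_\Gamma U>S^*+L^\gamma$. By \eqref{eq:U}, $u>3$ at every maximum point, so $U$ is psh near each of them. Lemma~\ref{lem:curve} gives a maximum point with $\chi\geqslant1$. There \eqref{eq:u} and \eqref{eq:U} yield $U\leqslant S^*+L^\gamma$, a contradiction. Thus $U(\zeta_0)\leqslant S^*+L^\gamma$, and by the choice of $k$ and $\Lambda$,
$$
u(\zeta_0)\leqslant S^*+L^\gamma(1+6\Lambda/k)=S^*+\tfrac12\Lambda\ell(\zeta_0)^\gamma.
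$$
Since $\zeta_0$ is arbitrary and $\Lambda\ell^\gamma\geqslant4$, we get $S\leqslant\max(S,3)-2$. Hence $S\leqslant1$.

Finally, on $V$,
$$
\min(|\widehat\varphi_+|,|\widehat\varphi_-|)\leqslant e^v\leqslant e^{\Psi+1+\Lambda L_1^\gamma+\Lambda|\im\zeta|^\gamma},
$$
and $|\widehat\varphi_-|$ exceeds this minimum by at most $|\widehat\varphi_++\widehat\varphi_-|$.
\end{proof}

\begin{theorem}\label{thm:suff}
If $\p$ is prime and $V(\p)$ is an asymptotic cylinder, then $\B_{\A/\p}$ has the cut-off property.
\end{theorem}
\begin{proof}
Represent $w\in\B_{\A/\p}(G)$ by a measure $\mu$ as in Proposition~\ref{prop:FP}. Each $\exp(p_j+\Lambda|\im\zeta|^\gamma)$ is $|\mu|$-integrable, because $\gamma<1$ and a compact neighbourhood of $I_j\times K_j$ lies in $G$. By \eqref{eq:weights}, we can choose the $d_j$ so that Lemma~\ref{lem:weight} holds and $\exp(\Theta+\Psi+\Lambda|\im\zeta|^\gamma)$ is $|\mu|$-integrable. Since $\langle\varphi_-,w\rangle=\int_V\widehat\varphi_-d\mu$, Lemma~\ref{lem:key} and homogeneity give
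$$
|\langle\varphi_-,w\rangle|\leqslant C_w\sup\nolimits_V|\widehat\varphi_++\widehat\varphi_-|e^{-\Theta-\Psi}
$$
for all $\varphi_\pm\in C_c^\infty(G\cap\{\pm t>T\})$.

By \eqref{eq:weights}, the functions $(\widehat\varphi_++\widehat\varphi_-)e^{-\Theta-\Psi}$ vanish at infinity. The Hahn--Banach and Riesz theorems therefore give a finite measure $\nu$ on $V$ with
$$
\langle\varphi_-,w\rangle=\int_V(\widehat\varphi_++\widehat\varphi_-)e^{-\Theta-\Psi}d\nu.
$$
Put $w^*(z)=\int_Ve^{iz\cdot\zeta}e^{-\Theta-\Psi}d\nu$. By \eqref{eq:weights} and Proposition~\ref{prop:FP}, $w^*\in\B_{\A/\p}(G)$. Moreover, $\langle\varphi_++\varphi_-,w^*\rangle=\langle\varphi_-,w\rangle$ for all $\varphi_\pm$. Thus $w^*$ is a $(-T,T)$-cut-off of $w$.
\end{proof}

\section{Obstruction to cut-offs}\label{sec:nec}

We now turn a limit that is not a cylinder into a lower bound on the time needed to reach rest.

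\begin{lemma}\label{lem:nec}
Let $\p$ be prime, and suppose that $V=V(\p)$ is not an asymptotic cylinder. There is $\eta\in\R^n$ such that, for every $H\geqslant0$, some $\eps>0$ has the following property. Let $\rho>0$, and let $\Omega$ be open and convex with
$$
B_{2\rho}\subseteq\Omega\subseteq\{x\mid-x\cdot\eta\leqslant H\rho\}.
$$
Then the set $X$ of those $w\in\B_{\A/\p}(\R\times\Omega)$ whose restriction to $\R\times B_{2\rho}$ has a $(0,\eps\rho)$-cut-off is meagre.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:AC}, there are real $c_j$ and $r_j\to\infty$, with $|c_j|\leqslant r_j^N$, such that $V_j=(V-c_j)/r_j$ converges to an algebraic set $W$ that is not a cylinder. Let $W_0$ be an irreducible component of $W$ that is not a cylinder.

\textbf{(A multiplier that bounds $\tau$)} Some polynomial $\sum_{h\leqslant d}f_h(\xi)\tau^h$ vanishes on $W_0$ although not all its coefficients do. Deleting the terms whose coefficients vanish on $W_0$, we may assume that $f_d\not\equiv0$ on $W_0$, and then $d\geqslant1$. On $W_0$, the function $f_d\tau$ satisfies a monic equation over $\C[\xi]$, so it is bounded by a polynomial in $|\xi|$.

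Choose $Q_1\in\A$ that vanishes on the other components of $W$ but not on $W_0$, and put $Q=Q_1f_d^{1+\deg_\tau Q_1}$. Then $Q\not\equiv0$ on $W_0$, and $\tau Q$ is a polynomial in $\xi$ and $f_d\tau$. Hence $|\tau Q|$ is bounded on all of $W$ by a polynomial in $|\xi|$.

We select $\lambda\in\C$ and $\zeta_0=(\tau_0,\xi_0)\in W_0$ with $Q(\zeta_0)\neq0$ as follows.
\begin{itemize}
\item[(A)] If $\tau$ is not constant on $W_0$, it takes all but finitely many values on $W_0\cap\{Q\neq0\}$. Take $\tau_0$ real and $\lambda=0$.
\item[(B)] If $\tau$ is constant on $W_0$, let $\lambda$ be its value and take any such $\zeta_0$. Then $(\tau-\lambda)Q=0$ on $W$.
\end{itemize}
Put $\eta=\im\xi_0$. Fix $\alpha\in C_c^\infty(-1,0)$ and $\beta\in C_c^\infty(B_1)$ with $\widehat\alpha(0)=1$ and $\widehat\beta(\xi_0)\neq0$. For $\eps>0$, define
\begin{align*}
F_\eps(\zeta)&=Q(\zeta)\widehat\alpha(\eps\tau)\widehat\beta(\xi),\\
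\Phi_\eps(\zeta)&=|(\tau-\lambda)F_\eps(\zeta)|e^{-\eps|\im\tau|-|\im\xi|}.
\end{align*}
By the Paley--Wiener estimates, $\Phi_\eps$ vanishes at infinity, and $\sup_W\Phi_\eps\leqslant E$ with $E$ independent of $\eps$. In case (B) we take $E=0$. Since $F_\eps(\zeta_0)$ has a non-zero limit as $\eps\to0$, we can fix $\eps$, independently of $\rho$ and $\Omega$, with
\begin{equation}\label{eq:eps}
|F_\eps(\zeta_0)|>2\eps Ee^{1+H}.
\end{equation}
The numbers $E_j=1/j+\sup_{V_j}\Phi_\eps$ satisfy $\limsup E_j\leqslant E$.

\textbf{(Testing trajectories that reach rest)} Put $T=\eps\rho$ and $k_j=\lfloor\rho r_j\rfloor$, and consider only $j$ with $k_j\geqslant1$. The function $F_\eps$ is the transform of a test function supported in $[-\eps,0]\times\overline{B_1}$. By convolution, dilation and modulation, there is a test function $\varphi_j$ supported in $[-T,0]\times\overline{B_\rho}$ with
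$$
\widehat\varphi_j(c_j+r_j\zeta')=F_\eps(\zeta')^{k_j}.
$$
Put $\lambda_j=c_j\cdot e_t+r_j\lambda$. As $c_j$ is real, we have on $V$
\begin{equation}\label{eq:phi}
|\tau-\lambda_j|^{k_j}|\widehat\varphi_j|\leqslant(r_jE_j)^{k_j}e^{T|\im\tau|+\rho|\im\xi|}.
\end{equation}
Let $w\in X$, and let $\mu$ represent a cut-off $w^*$ of $w$ on $\R\times B_{2\rho}$. The function
\begin{align*}
g(s)&=e^{-is\lambda_j}\langle\varphi_j,w^*(\cdot+se_t)\rangle\\
&=\int_Ve^{is(\tau-\lambda_j)}\widehat\varphi_j\,d\mu
\end{align*}
satisfies $g(0)=\langle\varphi_j,w\rangle$ and vanishes for $s\geqslant2T$. Taylor's formula of order $k_j$ at $s=2T$ and \eqref{eq:phi} give
\begin{gather*}
|\langle\varphi_j,w\rangle|\leqslant a_j\int_Ve^{3T|\im\tau|+\rho|\im\xi|}d|\mu|,\\
a_j=(2Tr_jE_j)^{k_j}e^{2Tr_j|\im\lambda|}/k_j!.
\end{gather*}
The integral is finite and independent of $j$.

\textbf{(Testing exponential trajectories)} Suppose that $X$ is not meagre. The functionals $\langle\varphi_j,\cdot\rangle/a_j$ are pointwise bounded on $X$, so they are equicontinuous by the Banach--Steinhaus theorem. Thus there are $C$, $l$, $S$ and a compact $K\subset\Omega$ with
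$$
|\langle\varphi_j,w\rangle|\leqslant Ca_j\|w\|_{C^l([-S,S]\times K)}
$$
for all $j$ and all $w\in\B_{\A/\p}(\R\times\Omega)$.

Choose $\zeta'_j\in V_j$ tending to $\zeta_0$, and take $w=e^{iz\cdot(c_j+r_j\zeta'_j)}$. The left side is $|F_\eps(\zeta'_j)|^{k_j}$. The norm is at most a polynomial in $r_j$ times $\exp(r_jh_{[-S,S]\times K}(\zeta'_j))$. We take $k_j$th roots and use Stirling's formula, $r_j/k_j\to1/\rho$ and $h_K(\xi_0)\leqslant H\rho$. This yields
$$
|F_\eps(\zeta_0)|\leqslant2\eps Ee^{1+H}\,e^{2\eps|\im\lambda|+S|\im\tau_0|/\rho}.
$$
In case (A) the last factor is $1$, and in case (B) $E=0$. Either way, \eqref{eq:eps} is contradicted.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
\textbf{((v) implies the other statements)} Theorem~\ref{thm:suff} and Lemmas~\ref{lem:class} and \ref{lem:closed} give (iv). As observed in Section~\ref{sec:prelim}, (iv) implies (i), (ii) and (iii).

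\textbf{(The other statements imply (v))} Both (i) and (iv) imply (ii). It is thus enough to show that (ii) and (iii) fail when an associated variety $V(\p)$ is not an asymptotic cylinder. An embedding $\A/\p\hookrightarrow\M$ induces a differential operator $\B\to\B_{\A/\p}$, which preserves cut-offs and is onto over convex sets. Let $\eta$ be given by Lemma~\ref{lem:nec}, and write $\eta=|\eta|\eta_0$ with $|\eta_0|=1$.

Take $\Omega=\{x\mid x\cdot\eta_0>0\}$. For every $\rho$, the translate $\Omega-2\rho\eta_0$ satisfies the hypothesis of Lemma~\ref{lem:nec} with $H=2|\eta|$. Letting $\rho=1,2,\ldots$ and applying Baire's theorem, we find an element of $\B_{\A/\p}(\R\times\Omega)$ with no $(0,T)$-cut-off for any $T$. Its preimages in $\B(\R\times\Omega)$ have none either, so (ii) fails.

Next, let $\Omega_0$ be non-empty, bounded and open. After a translation, $B_{2\rho}\subseteq\Omega_0\subseteq B_{\rho'}$ for some $\rho,\rho'>0$. Apply Lemma~\ref{lem:nec} with $\Omega=B_{\rho'}$ and $H=\rho'|\eta|/\rho$. If $\B$ were zero-time-controllable on $\Omega_0$ in time $\eps\rho$, then $X$ would be the whole space, which is not meagre. Hence (iii) fails. For $\Omega_0=B_{2\rho}$ we may take $H=2|\eta|$, independently of $\rho$. This proves the last assertion, with $\eps_0=\eps/2$.
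\end{proof}

\section{Application to testing time-controllability}\label{sec:app}

For square systems, the test can be read from the determinant. For $P\in\A$, $c\in\R^{1+n}$ and $r>0$, we use H\"ormander's function \cite[Section 10.4]{Hor}
$$
\widetilde P(c,r)=\Big(\sum\nolimits_\alpha|\partial^\alpha P(c)|^2r^{2|\alpha|}\Big)^{1/2}.
$$

\begin{corollary}\label{cor:det}
Let $R$ be square with $P=\det R\neq0$. The statements of Theorem~\ref{thm:main} hold if and only if
\begin{equation}\label{eq:test}
\lim_{r\to\infty}\ \sup_{c\in\R^{1+n}}\frac{r\,\widetilde{\partial_\tau P}(c,r)}{\widetilde P(c,r)}=0.
\end{equation}
\end{corollary}
\begin{proof}
The module $\M$ is supported on $\{P=0\}$ and has a free resolution of length one. By the Auslander--Buchsbaum formula, its associated primes have height one, so they are generated by the irreducible factors of $P$.

The polynomials $P_{c,r}(\zeta)=P(c+r\zeta)/\widetilde P(c,r)$ have norm one for $\|Q\|=\widetilde Q(0,1)$, and the quotient in \eqref{eq:test} is $\|\partial_\tau P_{c,r}\|$. Thus \eqref{eq:test} says that every limit of $P_{c_j,r_j}$ with $r_j\to\infty$ is free of $\tau$. Along a subsequence, such a limit is a non-zero multiple of the product of the corresponding limits for the factors of $P$. We may therefore assume that $P$ is irreducible.

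By Hurwitz's theorem, the zero sets of $P_{c_j,r_j}$ converge to the zero set of the limit polynomial. The zero set of a non-zero polynomial is a cylinder exactly when the polynomial is free of $\tau$. Lemma~\ref{lem:AC} completes the proof.
\end{proof}

Algorithm~\ref{algo} treats general systems.

\begin{algorithm}[h]
\caption{Test for time-controllability on convex domains}\label{algo}
\textbf{Input:} $R\in\A^{\bullet\times q}$ with algebraic coefficients\\
\textbf{Output:} Whether $\ker R(D)$ satisfies (i)--(v) of Theorem~\ref{thm:main}
\begin{enumerate}
\item Compute the associated primes of $\M$ over $\overline{\mathbb Q}$.
\item For each associated variety $V$, decide the following sentence: for every $\eps>0$ there is $r_0$ such that, whenever $r>r_0$, $\zeta\in V$, $|\im\zeta|\leqslant r$ and $|s|\leqslant r$, some $\zeta'\in V$ satisfies $|\zeta+se_t-\zeta'|\leqslant\eps r$.
\item Answer yes if all these sentences are true, and no otherwise.
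\end{enumerate}
\end{algorithm}

\begin{theorem}
For every $R$ with algebraic coefficients, Algorithm~\ref{algo} terminates with the correct answer.
\end{theorem}
\begin{proof}
Step 1) is effective \cite{EHV}, and the resulting primes extend to the associated primes over $\C$. In real and imaginary parts, Step 2) concerns a first-order sentence over the ordered field $\R$ with algebraic coefficients, which is decidable \cite{Tarski}. That sentence is Definition~\ref{def:AC}, so Theorem~\ref{thm:main} applies.
\end{proof}

The following examples show how the test works.

\begin{example}
Consider $\partial_tw=a(D_x)w$, so that $P=i\tau-a(\xi)$ and the numerator in \eqref{eq:test} is $r$. If $\deg a\geqslant2$, then $\widetilde P(c,r)/r^2$ is bounded below by a positive constant for $r\geqslant1$. If $\deg a\leqslant1$, then $\widetilde P(0,r)=O(r)$. Hence the test is passed exactly when $\deg a\geqslant2$. This covers the heat, Schr\"odinger and linear Korteweg--de Vries equations, and also ill-posed equations such as $\partial_tw=\partial_{x_1}\partial_{x_2}w$. The Stokes system has determinant $\pm(i\tau+\xi\cdot\xi)^{n-1}\,\xi\cdot\xi$, and it passes because each factor does.
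\end{example}

\begin{example}
Taking $c=0$ in \eqref{eq:test} shows that the principal part of $P$ must be free of $\tau$. The wave equation, the Kelvin--Voigt damped wave equation and the linear Benjamin--Bona--Mahony equation therefore fail.

This necessary condition is not sufficient. Let
$$
P=\tau\xi_2+(\xi_1-\kappa\xi_2)^3.
$$
For real $\kappa$, take $c=(0,\kappa r^3,r^3)$. Then $r^{-4}P(c+r\zeta)\to\tau$, and the test fails. For non-real $\kappa$ and any real $c=(c_0,c_1,c_2)$, the second and third derivatives in $\xi_1$ give $\widetilde P(c,r)\geqslant3r^2(|\im\kappa||c_2|+r)$. The numerator in \eqref{eq:test} is at most $r(|c_2|+r)$, so the test is passed. Thus the position of the variety relative to the real frequencies matters.
\end{example}

For comparison, we record the discrete counterpart, where exact cylinders replace asymptotic ones. It is close to the subject of \cite{BV,OS}, and we claim no priority for it. For the rest of this section, trajectories are real and defined on $\N\times\N^n$, and $\A=\A_s[\sigma_t]$, where $\A_s$ is the real polynomial ring in the spatial shifts. As in \cite[Definition 6]{BP}, $\B$ is time-controllable if there is $L$ such that, for all $N$ and $w,\overline w\in\B$, some $w^*\in\B$ equals $w$ at times less than $N$ and satisfies $\sigma_t^{N+L}w^*=\overline w$. Zero-time-controllability is the case $\overline w=0$.

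\begin{proposition}
A discrete behaviour is time-controllable if and only if every associated prime of $\M$ is generated by elements of $\A_s$. It is zero-time-controllable if and only if every associated prime is so generated or contains $\sigma_t$.
\end{proposition}
\begin{proof}
Identify $\B$ with $\mathrm{Hom}_\R(\M,\R)$. Let $\M_{<N}$ consist of the combinations of the generators of $\M$ whose coefficients have $\sigma_t$-degree less than $N$. By extension of linear functionals, zero-time-controllability means that, for some $L$,
\begin{equation}\label{eq:disc}
\M_{<N}\cap\sigma_t^{N+L}\M=0\quad\text{for all }N.
\end{equation}
Time-controllability means, in addition, that $\sigma_t$ is injective on $\M$, that is, $\sigma_t$ lies in no associated prime.

For a submodule $\M'$ with any finite generating set, there is $l$ such that, for all $N$,
\begin{gather*}
\M'_{<N}\subseteq\M_{<N+l},\qquad\M'\cap\M_{<N}\subseteq\M'_{<N+l},\\
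\M'\cap\sigma_t^{N+l}\M\subseteq\sigma_t^N\M'.
\end{gather*}
The first inclusion is clear, and the third is the Artin--Rees lemma. The second follows, as in \cite[Lemma 4]{BP}, by dividing by a Gr\"obner basis of the preimage of $\M'$ in $\A^{1\times q}$, for an ordering that compares $\sigma_t$-degrees first.

By the first inclusion, the existence of $L$ in \eqref{eq:disc} is independent of the generators and passes to submodules. By the other two, if $\M'$ and $\M/\M'$ satisfy \eqref{eq:disc} with $L'$ and $L''$, then $\M$ does with $\max(L'+2l,L'')$. Lemma~\ref{lem:class} therefore reduces the proof to $\M=\A/\p$.

If $\p$ contains $\sigma_t$ or is generated in $\A_s$, then $\M$ is graded by $\sigma_t$-degree, and \eqref{eq:disc} holds. Otherwise, $\p$ contains some $\sum_{h\leqslant d}f_h\sigma_t^h$ with $f_h\in\A_s$ and $f_d\notin\p$. In the domain $\M$, the non-zero element $f_d\sigma_t$ then satisfies a monic equation of degree $d$ over $\A_s$. Hence $0\neq(f_d\sigma_t)^j\in\M_{<d}\cap\sigma_t^j\M$ for all $j$, and \eqref{eq:disc} fails.
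\end{proof}

\begin{example}
On $\N^2$, the behaviour $\ker\mathrm{col}(\sigma_t,\sigma_s)$ is zero-time-controllable, although its equation ideal is not principal. Thus the form $\ker\sigma_t^r\delta(\sigma_s)$ in \cite[Proposition 7(ii)]{BP} is sufficient, but it is not necessary when there are several equations.
\end{example}

\section{Conclusion}

We proved that the smooth behaviour of a linear constant-coefficient PDE system is time-controllable on all convex domains if and only if its associated varieties are asymptotic cylinders. In that case, patching takes arbitrarily little time. Otherwise, it fails on some half-space and needs time at least proportional to the radius on balls. The condition is decidable for algebraic coefficients and explicit for nonsingular square systems. Regularity up to the boundary, control from part of the boundary and the cost of fast patching are not addressed here.

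\end{document}
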